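\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\D}{D_{\psi}}
\newcommand{\gt}{\gamma_{\theta}}
\newcommand{\gp}{\gamma_{\pi}}

\title{Simplifying the Analysis of Bregman Gradient Descent Ascent\\ Through a Fixed Comparator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman gradient descent ascent (\texttt{BGDA}) trains physics-informed neural networks by solving a nonconvex-strongly concave saddle-point problem. Its convergence theorem, due to Bylinkin, Aleksandrov, Chezhegov and Beznosikov, is proved by tracking the maximizer of the inner problem as it moves. We give a shorter proof without tracking. We compare one iteration with an arbitrary fixed weight vector, maximize over that vector, and telescope. The argument needs neither Lipschitz continuity of the maximizer nor smoothness of the primal function, and it unrolls no recursion. It gives the full theorem, with explicit constants and for a larger range of stepsizes.
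\end{abstract}

\section{Introduction}
Partial differential equations can rarely be solved in closed form. Physics-informed neural networks (\textit{PINN}s) approximate a solution by fitting a model to the equations and the boundary conditions at once \citep{raissi2019}. Training thus involves several losses $\cL_1(\theta),\ldots,\cL_M(\theta)$, whose gradients may differ greatly in size \citep{wang2021}. To balance them, \citet{bylinkin2025} let an adversary choose the weights, which leads to the saddle-point problem (SPP)
\begin{align}\label{eq:spp}
    \min_{\theta\in\R^d}\max_{\pi\in S}\left[\cL(\theta,\pi)=\sum_{i=1}^M\pi_i\cL_i(\theta)-\lambda\D(\pi,\hat\pi)\right].
\end{align}
Here $S$ is the set of admissible weights, $\hat\pi\in S$ is a reference point, $\lambda>0$, and $\D$ is a Bregman divergence. Their method, \texttt{BGDA}, takes a gradient step in $\theta$ and a mirror step in $\pi$. Their main theorem states that it reaches an $\varepsilon$-stationary point of $\Phi(\theta)=\max_{\pi\in S}\cL(\theta,\pi)$ within
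\begin{align}\label{eq:rate}
    \mathcal{O}\left(\frac{\kappa^4L\Delta+\kappa^2L^2\D(\pi^*(\theta^0),\pi^0)}{\varepsilon^2}\right)
\end{align}
iterations, where $L$ is the smoothness constant, $\kappa=L/\lambda$, $\Delta=\Phi(\theta^0)-\inf\Phi$, and $\pi^*(\theta)$ is the inner maximizer.\footnote{The paper was published at ICLR 2026. Our comparisons refer to the arXiv version.}

Most of the work in their proof goes into controlling $\D(\pi^*(\theta^t),\pi^t)$. Both arguments of this divergence change at every step, and $\D$ has no triangle inequality. In this work, we show that \eqref{eq:rate} can be proved without ever comparing two successive maximizers.

\section{Related Works}

\subsection{Tracking the Maximizer}
The standard analysis of two-timescale gradient descent ascent for nonconvex-strongly concave SPPs is that of \citet{lin2020}. It has four stages. One shows that $\pi^*$ is Lipschitz, deduces that $\Phi$ is smooth, derives a recursion for the distance from $\pi^t$ to $\pi^*(\theta^t)$, and unrolls this recursion inside the descent inequality for $\Phi$. \citet{bot2023} treated alternating proximal steps. \citet{cohen2025} unified the parallel and alternating schemes and allowed a Bregman step. Recently, \citet{tapia2026} shortened the Euclidean analysis of the alternating method and enlarged its stepsizes, while keeping all four stages. The proof of \citet{bylinkin2025}, which is the closest work to ours, carries out the same stages for a general divergence.

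\subsection{Potentials Based on the Gap}
Another approach adds to $\Phi$ a positive multiple of the gap $\Phi(\theta)-\cL(\theta,\pi)$ at the current iterate. \citet{yang2022} used it together with smoothness of $\Phi$ and a Polyak--{\L}ojasiewicz inequality. It also underlies recent analyses by \citet{li2026} and, in continuous time, by \citet{lee2026}. These results are Euclidean, and they are expressed through the initial gap. When a constraint is active at $\pi^*(\theta^0)$, that gap can be linear in $\|\pi^0-\pi^*(\theta^0)\|$, whereas the divergence in \eqref{eq:rate} is quadratic. Hence such bounds do not directly give \eqref{eq:rate}.

\subsection{Inequalities with a Free Comparator}
Our tools come from convex optimization. The estimate for the ascent step is the usual three-point inequality \citep{chen1993}, in its form for relatively strongly convex functions \citep{lu2018}. Propagating an inequality between whole functions by convex combinations is the idea behind estimate sequences \citep{nesterov2004}. Regularized gap functions also maximize over a comparator \citep{fukushima1992}, although they subtract the distance term and we add it. In the merely concave case, \citet{lin2020} hold a comparator fixed over blocks of iterations. We are not aware of an earlier use of the potential \eqref{eq:F} below.

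\section{Our Contribution}
\begin{itemize}
    \item \textbf{A simpler proof.} We derive \eqref{eq:rate} from a single one-step inequality (Lemma \ref{lem:step}) and a bound on the initial potential. All four stages of the tracking argument are removed (Table \ref{tab:proofs}).
    \item \textbf{The full statement.} We keep the assumptions, the algorithm and both terms of \eqref{eq:rate}. The admissible stepsizes include those of \citet{bylinkin2025}.
    \item \textbf{Extensions from the same inequality.} The enhanced rate and the stochastic setting, for which the original paper repeats its proof, take a few lines each. So does the Kullback--Leibler divergence on the whole simplex, which its smoothness assumption excludes.
\end{itemize}

\begin{table}[htbp]
\centering
\small
\begin{tabular}{lccc}
\toprule
\textbf{Ingredient} & \citet{bylinkin2025} & \citet{tapia2026} & \textbf{This paper}\\
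\midrule
Lipschitz continuity of $\pi^*$ & used & used & not used\\
Smoothness of $\Phi$ & used & used & not used\\
Recursion for the tracking error & used & used & not used\\
Double geometric sums & used & used & not used\\
\midrule
Geometry in $\pi$ & Bregman & Euclidean & Bregman\\
\bottomrule
\end{tabular}
\caption{What the convergence proofs rely on.}
\label{tab:proofs}
\end{table}

\section{Setup}

\subsection{Assumptions}
The set $S\subset\R^M$ is convex and compact, and it has more than one point. Norms are Euclidean. We work under the two assumptions of \citet{bylinkin2025}.
\begin{assumption}\label{ass:smooth}
    The gradient of $\cL$ is $L$-Lipschitz on $\R^d\times S$:
    \[
        \|\nabla\cL(\theta_1,\pi_1)-\nabla\cL(\theta_2,\pi_2)\|^2\le L^2\left(\|\theta_1-\theta_2\|^2+\|\pi_1-\pi_2\|^2\right).
    \]
\end{assumption}
\begin{definition}
    For a differentiable $\psi$ and $u,v\in S$, set $\D(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$.
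\end{definition}
\begin{assumption}\label{ass:convex}
    $\psi$ is $1$-strongly convex on $S$, that is, $\D(u,v)\ge\frac12\|u-v\|^2$ for $u,v\in S$.
\end{assumption}
Expanding the definition gives the three-point identity
\begin{align}\label{eq:three}
    \D(u,w)=\D(u,v)+\D(v,w)+\langle\nabla\psi(v)-\nabla\psi(w),u-v\rangle.
\end{align}

\subsection{Properties of the Objective}
The function $\cL(\theta,\cdot)+\lambda\psi$ is affine. Therefore, Assumption \ref{ass:smooth} makes $\nabla\psi$ Lipschitz on $S$ with constant $\kappa=L/\lambda$, and then Assumption \ref{ass:convex} forces $\kappa\ge1$. The same observation describes the concavity of the objective.
\begin{lemma}\label{lem:concave}
    Let Assumption \ref{ass:convex} hold. For all $\theta\in\R^d$ and $u,v\in S$,
    \begin{align}\label{eq:expand}
        \cL(\theta,u)=\cL(\theta,v)+\langle\nabla_\pi\cL(\theta,v),u-v\rangle-\lambda\D(u,v).
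    \end{align}
    Moreover, $\cL(\theta,\cdot)$ has a unique maximizer $\pi^*(\theta)$ on $S$, and
    \begin{align}\label{eq:growth}
        \cL(\theta,\pi^*(\theta))-\cL(\theta,u)\ge\lambda\D(u,\pi^*(\theta))\ge\frac\lambda2\|u-\pi^*(\theta)\|^2.
    \end{align}
\end{lemma}
Appendix \ref{ap:concave} contains the verification.

\subsection{Notation}
We write
\[
    \Phi(\theta)=\cL(\theta,\pi^*(\theta)),\qquad\Delta=\Phi(\theta^0)-\inf\Phi,\qquad D_0=\D(\pi^*(\theta^0),\pi^0),
\]
and assume that $\Delta$ is finite. As $S$ is compact, $\cL$ and $\nabla_\theta\cL$ are continuous, and the maximizer is unique, the theorem of \citet{danskin1967} gives $\nabla\Phi(\theta)=\nabla_\theta\cL(\theta,\pi^*(\theta))$. This formula is all that we use about $\nabla\Phi$.
\begin{definition}
    A run of length $T$ yields an $\varepsilon$-solution if $\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(\theta^t)\|^2\le\varepsilon^2$.
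\end{definition}
In that case some iterate satisfies $\|\nabla\Phi(\theta^t)\|\le\varepsilon$. The original criterion omits the term $t=0$, so ours implies it.

\section{Algorithm and Analysis}
Algorithm \ref{alg:bgda} recalls the method.
\begin{algorithm}[htbp]
\caption{\texttt{BGDA} \citep{bylinkin2025}}\label{alg:bgda}
\begin{algorithmic}[1]
    \State \textbf{Given:} $(\theta^0,\pi^0)\in\R^d\times S$, stepsizes $\gt,\gp>0$, horizon $T$
    \For{$t=0,\ldots,T-1$}
        \State $\theta^{t+1}=\theta^t-\gt\nabla_\theta\cL(\theta^t,\pi^t)$\label{line:descent}
        \State $\pi^{t+1}=\arg\min_{\pi\in S}\left\{-\gp\langle\nabla_\pi\cL(\theta^t,\pi^t),\pi\rangle+\D(\pi,\pi^t)\right\}$\label{line:ascent}
    \EndFor
\end{algorithmic}
\end{algorithm}

Instead of following $\pi^*(\theta^t)$, we measure the distance to $\pi^t$ from every $u\in S$ and discount each $u$ by its suboptimality
\[
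    H_t(u)=\Phi(\theta^t)-\cL(\theta^t,u)\ge0.
\]
Put $\rho=\lambda\gp$ and $c=\gt L^2/\rho$. For a constant $K\ge1$, define
\begin{align}\label{eq:F}
    F_t(u)=\Phi(\theta^t)+c\,\D(u,\pi^t)-KH_t(u).
\end{align}
At $u=\pi^*(\theta^t)$, this is the primal value plus a multiple of the tracking error. The next maximizer is one of the other points $u$, so it needs no separate treatment.

\begin{lemma}\label{lem:step}
    Let Assumptions \ref{ass:smooth} and \ref{ass:convex} hold, and let $K\ge1$, $\gp\le1/\lambda$ and $\gt\le\rho/(3K\kappa L)$. For every $t\ge0$ and $u\in S$, the iterates of Algorithm \ref{alg:bgda} satisfy
    \[
        F_{t+1}(u)\le(1-\rho)F_t(u)+\rho F_t(\pi^*(\theta^t))-\frac\gt2\|\nabla\Phi(\theta^t)\|^2.
    \]
\end{lemma}
The proof, given in Appendix \ref{ap:step}, adds one estimate for each update of the algorithm. The first two terms on the right form a convex combination of values of $F_t$. Consequently, $\max_SF_t$ drops by at least $\frac\gt2\|\nabla\Phi(\theta^t)\|^2$ at each iteration. It only remains to bound $\max_SF_0$ in terms of $D_0$, and for this we take $K=\kappa$.

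\begin{theorem}\label{th:main}
    Let Assumptions \ref{ass:smooth} and \ref{ass:convex} hold, and let $\gp\le1/\lambda$ and $\gt\le\rho/(3\kappa^2L)$, where $\rho=\lambda\gp$. For every $T\ge1$, the iterates of Algorithm \ref{alg:bgda} satisfy
    \begin{align}\label{eq:main}
        \sum_{t=0}^{T-1}\|\nabla\Phi(\theta^t)\|^2\le\frac{2\Delta}{\gt}+\frac{4L^2D_0}{\rho}.
    \end{align}
    In particular, for $\gp=\lambda/(4L^2)$ and $\gt=a/(\kappa^4L)$ with $0<a\le1/12$, the run yields an $\varepsilon$-solution as soon as
    \[
        T\ge\frac{2a^{-1}\kappa^4L\Delta+16\kappa^2L^2\D(\pi^*(\theta^0),\pi^0)}{\varepsilon^2}.
    \]
\end{theorem}
We prove it in Appendix \ref{ap:main}. \citet{bylinkin2025} use the same $\gp$ and a constant $a\le\sqrt{43/(92\cdot33792)}\approx1/269$. Thus Theorem \ref{th:main} contains their main theorem \eqref{eq:rate}, including its tuning.

\section{Discussion}
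The difficulty of the tracking proof comes from changing the first argument of $\D$ at every iteration. Here that argument stays fixed during a step, and the final maximization accounts for the change. As a result, smoothness of $\psi$ is needed only once, at $t=0$.

The argument also shows where the factor $\kappa^4$ comes from. The small ascent step contributes $\kappa^2$, the descent step contributes $\kappa$, and the choice $K=\kappa$ contributes the last $\kappa$. The original paper suggests that its rate cannot be improved for a general divergence. For the problem \eqref{eq:spp}, a different tuning does improve it: $\gp=1/\lambda$ gives $\mathcal{O}((\kappa L\Delta+L^2D_0)/\varepsilon^2)$ iterations (Appendix \ref{ap:enhanced}). This gain relies on the form of \eqref{eq:spp}, for which such a step returns $\pi^*(\theta^t)$ exactly. Stochastic gradients are covered in Appendix \ref{ap:stoch}. Our results do not address the adaptive variant used in the experiments of \citet{bylinkin2025}.

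\appendix

\section{Concavity of the Objective}\label{ap:concave}
\begin{proof}[Proof of Lemma \ref{lem:concave}]
Since $\cL(\theta,\cdot)$ equals $-\lambda\psi$ plus an affine function, \eqref{eq:expand} is the definition of $\D$. A maximizer $v$ exists by compactness and satisfies $\langle\nabla_\pi\cL(\theta,v),u-v\rangle\le0$. Inserting this in \eqref{eq:expand} gives \eqref{eq:growth}, and hence uniqueness.
\end{proof}

\section{Proof of Lemma \ref{lem:step}}\label{ap:step}
\begin{proof}
Fix $t$ and $u\in S$. Write $\theta,\pi$ for the iterates at time $t$ and $\theta^+,\pi^+$ for those at time $t+1$. Let $p=\pi^*(\theta)$ and $g=\nabla_\theta\cL(\theta,\pi)$.

\medskip\noindent\textbf{Ascent step.} The optimality condition for Line \ref{line:ascent} is
\[
    \langle\nabla\psi(\pi^+)-\nabla\psi(\pi),u-\pi^+\rangle\ge\gp\langle\nabla_\pi\cL(\theta,\pi),u-\pi^+\rangle.
\]
We use it in \eqref{eq:three}, and then expand both $\cL(\theta,u)$ and $\cL(\theta,\pi^+)$ around $\pi$ by \eqref{eq:expand}:
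\begin{align}
    \D(u,\pi^+)&\le\D(u,\pi)-\D(\pi^+,\pi)-\gp\langle\nabla_\pi\cL(\theta,\pi),u-\pi^+\rangle\notag\\
    &=(1-\rho)\left[\D(u,\pi)-\D(\pi^+,\pi)\right]+\gp\left[\cL(\theta,\pi^+)-\cL(\theta,u)\right]\notag\\
    &\le(1-\rho)\D(u,\pi)+\gp H_t(u).\label{eq:ascent}
\end{align}
The last line holds because $\rho\le1$ and $\cL(\theta,\pi^+)\le\Phi(\theta)$.

\medskip\noindent\textbf{Descent step.} Since $K\ge1$ and $\Phi(\theta^+)\ge\cL(\theta^+,p)$,
\[
    \Phi(\theta^+)-KH_{t+1}(u)\le\cL(\theta^+,p)+K\left[\cL(\theta^+,u)-\cL(\theta^+,p)\right].
\]
By Assumption \ref{ass:smooth}, the function $\cL(\cdot,p)$ is $L$-smooth, and the gradient of $\cL(\cdot,u)-\cL(\cdot,p)$ has norm at most $L\|u-p\|$. With $\theta^+=\theta-\gt g$, we obtain
\begin{align}
    \Phi(\theta^+)-KH_{t+1}(u)
    &\le\Phi(\theta)-\gt\langle\nabla\Phi(\theta),g\rangle+\frac{L\gt^2}{2}\|g\|^2-KH_t(u)+\gt KL\|u-p\|\|g\|\notag\\
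    &\le\Phi(\theta)-KH_t(u)-\gt\langle\nabla\Phi(\theta),g\rangle+\frac\gt2\|g\|^2+\gt K^2L^2\|u-p\|^2\notag\\
    &\le\Phi(\theta)-(K-2K^2\gt\kappa L)H_t(u)-\frac\gt2\|\nabla\Phi(\theta)\|^2+\frac\gt2\|g-\nabla\Phi(\theta)\|^2.\label{eq:descent}
\end{align}
The second line uses $\gt L\le\frac12$ and $xy\le x^2+y^2/4$. The third completes the square and applies \eqref{eq:growth}. By Assumptions \ref{ass:smooth} and \ref{ass:convex}, the last term satisfies
\begin{align}\label{eq:error}
    \frac\gt2\|g-\nabla\Phi(\theta)\|^2\le\frac{\gt L^2}{2}\|\pi-p\|^2\le\rho c\,\D(p,\pi).
\end{align}

\medskip\noindent\textbf{Sum.} Add $c$ times \eqref{eq:ascent} to \eqref{eq:descent}. Since $c\gp=\gt\kappa L$, the coefficient of $-H_t(u)$ becomes
\[
    K-(2K^2+1)\gt\kappa L\ge K-3K^2\gt\kappa L\ge(1-\rho)K.
\]
Together with \eqref{eq:error}, this gives
\[
    F_{t+1}(u)\le\Phi(\theta)+(1-\rho)\left[c\,\D(u,\pi)-KH_t(u)\right]+\rho c\,\D(p,\pi)-\frac\gt2\|\nabla\Phi(\theta)\|^2.
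\]
This is the claim, because $H_t(p)=0$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{ap:main}
\begin{proof}
Take $K=\kappa$, so that $\nabla\psi$ is $K$-Lipschitz, and let $V_t=\max_{u\in S}F_t(u)$. Lemma \ref{lem:step} gives $V_{t+1}\le V_t-\frac\gt2\|\nabla\Phi(\theta^t)\|^2$. Also, $V_T\ge F_T(\pi^*(\theta^T))\ge\inf\Phi$. Hence
\begin{align}\label{eq:telescope}
    \frac\gt2\sum_{t=0}^{T-1}\|\nabla\Phi(\theta^t)\|^2\le V_0-\inf\Phi.
\end{align}
To bound $V_0$, let $p=\pi^*(\theta^0)$. By \eqref{eq:three}, Young's inequality with Assumption \ref{ass:convex}, and \eqref{eq:growth},
\begin{align*}
    \D(u,\pi^0)&\le\D(u,p)+D_0+K\|p-\pi^0\|\|u-p\|\\
    &\le2D_0+(1+K^2)\D(u,p)\le2D_0+\frac{2K^2}{\lambda}H_0(u).
\end{align*}
Since $c/\lambda=\gt\kappa L/\rho\le1/(3K)$, we have $c\,\D(u,\pi^0)-KH_0(u)\le2cD_0$ for every $u\in S$. Thus $V_0\le\Phi(\theta^0)+2cD_0$, and \eqref{eq:telescope} yields \eqref{eq:main}. For the last statement, note that $\gp=\lambda/(4L^2)$ means $\rho=1/(4\kappa^2)$.
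\end{proof}

The proof of the main theorem is now complete. The remaining appendices record further consequences of Lemma \ref{lem:step}.

\section{Enhanced Rates}\label{ap:enhanced}
\begin{corollary}\label{cor:enhanced}
    Let Assumptions \ref{ass:smooth} and \ref{ass:convex} hold.
    \begin{enumerate}
        \item[(a)] If $\nabla\psi$ is $\kappa_\pi$-Lipschitz on $S$, then \eqref{eq:main} holds for $\gp\le1/\lambda$ and $\gt\le\rho/(3\kappa_\pi\kappa L)$.
        \item[(b)] If $\gp=1/\lambda$ and $\gt=1/(3\kappa L)$, then $\sum_{t=0}^{T-1}\|\nabla\Phi(\theta^t)\|^2\le6\kappa L\Delta+2L^2D_0$.
    \end{enumerate}
\end{corollary}
\begin{proof}
For (a), Assumption \ref{ass:convex} gives $\kappa_\pi\ge1$, so Appendix \ref{ap:main} applies with $K=\kappa_\pi$. For (b), take $K=1$. As $\rho=1$, Lemma \ref{lem:step} at $t=0$ gives
\[
    V_1\le\Phi(\theta^0)+\gt L^2D_0-\frac\gt2\|\nabla\Phi(\theta^0)\|^2,
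\]
and we telescope from $t=1$.
\end{proof}
With $\rho=1/(4\kappa_\pi^2)$ and the largest admissible $\gt$, part (a) bounds the sum by $24\kappa_\pi^3\kappa L\Delta+16\kappa_\pi^2L^2D_0$. Up to constants, this is the estimate that \citet{bylinkin2025} derive for the simplex intersected with a ball. They introduce the ball because the entropy is not smooth on the whole simplex. Our argument does not require it.

\begin{corollary}\label{cor:kl}
    Let $S$ be the unit simplex and $\psi(\pi)=\sum_i\pi_i\ln\pi_i$. Let $\hat\pi$ have positive entries and let $\pi^0$ be uniform. In place of Assumption \ref{ass:smooth}, suppose only that $\nabla_\theta\cL$ is $L$-Lipschitz on $\R^d\times S$ for some $L\ge\lambda$. If $\gp\le1/\lambda$ and $\gt\le\rho/(3\kappa L)$, then
    \[
        \sum_{t=0}^{T-1}\|\nabla\Phi(\theta^t)\|^2\le\frac{2\Delta}{\gt}+\frac{2L^2\ln M}{\rho}.
    \]
\end{corollary}
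\begin{proof}
We have $\pi_i^*(\theta)\propto\hat\pi_ie^{\cL_i(\theta)/\lambda}$ and $\pi_i^{t+1}\propto(\pi_i^t)^{1-\rho}\hat\pi_i^{\rho}e^{\gp\cL_i(\theta^t)}$. All these vectors are positive, and the proofs of \eqref{eq:growth} and Lemma \ref{lem:step} evaluate $\nabla\psi$ only at them. Pinsker's inequality gives $\D(u,v)\ge\frac12\|u-v\|_1^2\ge\frac12\|u-v\|^2$ for $u\in S$ and positive $v\in S$. Assumption \ref{ass:smooth} enters Lemma \ref{lem:step} only through $\nabla_\theta\cL$ and $\kappa\ge1$. Hence \eqref{eq:telescope} holds with $K=1$. Finally, $\D(u,\pi^0)\le\ln M$ on $S$, so $V_0\le\Phi(\theta^0)+c\ln M$.
\end{proof}

\section{Stochastic Setting}\label{ap:stoch}
Suppose that Line \ref{line:descent} uses a random vector $G^t$ in place of $g^t=\nabla_\theta\cL(\theta^t,\pi^t)$, while Line \ref{line:ascent} remains exact. Conditionally on the past, let $G^t$ have mean $g^t$ and variance at most $\sigma^2/B$, as for a batch of $B$ independent samples.
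\begin{corollary}
    Under the assumptions and stepsize conditions of Theorem \ref{th:main},
    \[
        \frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(\theta^t)\|^2\le\frac1T\left(\frac{2\Delta}{\gt}+\frac{4L^2D_0}{\rho}\right)+\frac{\sigma^2}{B}.
    \]
\end{corollary}
\begin{proof}
Inequality \eqref{eq:descent} is valid for any direction $g$, and in particular for $G^t$. Applying \eqref{eq:error} to $g^t$, we see that Lemma \ref{lem:step} holds on every sample path with the additional term
\[
    \frac\gt2\left(\|G^t-\nabla\Phi(\theta^t)\|^2-\|g^t-\nabla\Phi(\theta^t)\|^2\right)
\]
on the right. This term does not depend on $u$, and its conditional mean is at most $\gt\sigma^2/(2B)$. We maximize over $u$, telescope as in Appendix \ref{ap:main}, and then take expectations.
\end{proof}

\end{document}
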